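# How many seroprevalence surveys determine the force of infection? Identifiability and optimal rates for an age-structured model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of a force of infection on age and time is commonly estimated from a few cross-sectional surveys, assuming that it is the product of an age factor and a time factor. We determine when this is possible without a parametric form for either factor. Two surveys never suffice, and three suffice for almost every choice of dates. For a non-degenerate sum of $R$ products the threshold is $R+2$ surveys, and these also determine a symmetric contact kernel of rank $R$. For a single product observed through finite samples, four randomly timed surveys give, up to a logarithm, the minimax rate that would be available if the time factor were known. With three surveys, confidence sets necessarily shrink more slowly in the worst case, and we find the exact exponent. We apply the results to a model of varicella in Poland.

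## 1. Introduction

Serological surveys are a principal source of information on infections that leave a lasting marker. A survey records who has been infected, but not when. The rate at which susceptible individuals are infected, the force of infection $\lambda$, must therefore be inferred through a model. In the standard one [1, 2], the susceptible proportion $q(t,a)$ at time $t$ and age $a$ satisfies

$$\partial_tq+\partial_aq=-\lambda(t,a)\,q,\qquad q(t,0)=1. \tag{1}$$

Surveys reveal only integrals of $\lambda$ along birth cohorts, so finitely many of them cannot determine an arbitrary $\lambda$. The usual remedy is to assume that $\lambda$ is separable, that is, a function of age times a function of time. We consider more generally

$$\lambda(t,a)=\sum_{r=1}^R\alpha_r(a)\,\beta_r(t). \tag{2}$$

This form arises from mass-action transmission with a contact kernel of rank $R$, such as a who-acquires-infection-from-whom matrix with $R$ age classes. It is a classical difficulty that an equilibrium serological profile does not determine such a matrix [3, 4].

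The separable model was fitted to serial surveys by Ades and Nokes [5] and by Marschner [6], with parametric or discretised factors. Nagelkerke et al. [7] left the age factor arbitrary and took the time factor exponential. Reviews are given in [8, 9]. Gwiazda, Miasojedow and Rosińska [10] developed Bayesian inference for (1), proved stability of the posterior under a cohort approximation, and fitted a step function of age times a sinusoid in time to five years of varicella data. It is well known that one survey confounds age with time. We know of no result that says how many surveys separate them in the continuous model when both factors are unknown functions, or how accurately.

In this paper we answer both questions. Theorem 1 gives a necessary and sufficient condition for identifiability and shows that the threshold is $R+2$ surveys. For $R=1$, factors of smoothness $s$ and $N$ individuals in each of $k$ randomly timed surveys, Theorems 1–3 give the following picture, up to logarithms.

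| Number of surveys | Smallest worst-case diameter of a confidence set for $\lambda$ |
|---|---|
| $k=2$ | $\lambda$ is not identifiable |
| $k=3$ | $N^{-s/(2s+4)}$ |
| $k\ge4$ | $N^{-s/(2s+3)}$, as if the time factor were known |

Section 2 describes the data and turns the problem into a blind deconvolution. Section 3 treats identifiability and the contact kernel. Section 4 is devoted to stability and rates, including those of the posterior distribution. Section 5 returns to the varicella model. Notation and the quoted results (F1)–(F5) are collected in Appendix A.

## 2. Inference for the model (1)

### 2.1. Data model

Ages range over $[0,A]$, and the study lasts at most $T$, where $T\le A$. It is convenient to count time backwards. The surveys take place at times $t_j=-\tau_j$, where

$$0\le\tau_1<\dots<\tau_k\le T,\qquad \Delta_j=\tau_{j+1}-\tau_j .$$

We call $\tau$ the *schedule*. It is *random* if it consists of $k$ independent uniform points of $[0,T]$, arranged in order. We put $b(u)=\beta(-u)$ for $0\le u\le A+T$, so that $\lambda(t,a)=\alpha(a)^\top b(-t)$ with $\alpha,b$ bounded and $\mathbb R^R$-valued.

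Let $q_j(a)=q(t_j,a)$. Survey $j$ consists of $N$ pairs $(X_{lj},Y_{lj})$, where the age $X_{lj}$ is uniform on $[0,A]$ and the indicator of susceptibility satisfies

$$\mathbb P(Y_{lj}=1\mid X_{lj}=a)=q_j(a).$$

Given the schedule, all pairs are independent.

We say that the schedule *determines* $\lambda$ if every $\tilde\lambda$ of the form (2), with the same $R$, bounded measurable factors and the same curves $q_1,\dots,q_k$, equals $\lambda$ almost everywhere on $[t_k,t_1]\times[0,A]$. A tilde will always mark objects belonging to such a competitor.

### 2.2. Cohort differences

Write $b_j=b(\tau_j+\cdot)$ and $\Lambda_j=-\log q_j$. Integration along characteristics gives $\Lambda_j=\alpha^\top*b_j$ on $[0,A]$. For $j<k$ put

$$h_j=b_j\mathbf 1_{[0,\Delta_j]},\qquad y_j(a)=\Lambda_j(a)-\Lambda_{j+1}(a-\Delta_j).$$

Thus $y_j$ is the hazard accumulated by a cohort between two consecutive surveys. Splitting the convolution integral at $\Delta_j$, we obtain

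$$y_j=\alpha^\top*h_j\quad\text{on }[0,A],\qquad j=1,\dots,k-1. \tag{3}$$

Knowing the curves $q_j$ is equivalent to knowing $y_1,\dots,y_{k-1}$ and $\Lambda_k$. We denote by $\hat h(z)$ the $R\times(k-1)$ matrix whose columns are the Laplace transforms $\hat h_j(z)$.

The following example shows what can go wrong. For $\omega>0$, $0<\rho\le\frac12$ and $\nu=\sqrt{1-\rho^2/4}$, let

$$\tilde\alpha(a)=1-\frac\rho\nu\,e^{-\rho\omega a/2}\sin(\nu\omega a),\qquad \tilde b(u)=1+\rho\sin\omega(u-\tau_1). \tag{4}$$

The Laplace transforms of $\tilde\alpha$ and $\tilde b(\tau_1+\cdot)$ are

$$\frac{z^2+\omega^2}{z(z^2+\rho\omega z+\omega^2)}\quad\text{and}\quad\frac{z^2+\rho\omega z+\omega^2}{z(z^2+\omega^2)},$$

and their product is $z^{-2}$. At every date in $\tau_1+(2\pi/\omega)\mathbb Z$, this oscillating epidemic therefore has the same prevalence curve as $\lambda\equiv1$.

## 3. Identifiability of the force of infection

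We first recall what is known about systems such as (3). In discrete time they are studied as multichannel blind deconvolution. Xu, Liu, Tong and Kailath [11] used the cross-relation $y_1*h_2=y_2*h_1$ to identify polynomial channels without common zeros; see also [12], and [13] for several sources. We borrow the cross-relation and the form of the rank condition from this literature. For known kernels on the line, absence of common zeros is the condition in two-radii theorems and in deconvolution from several averages [14, 15].

In our problem the kernels are unknown functions, and their transforms have infinitely many zeros. They are also consecutive pieces of a single function, cut at dates which the investigator chooses. This last feature gives statements that hold for every positive time factor.

### 3.1. Conditions on the factors

We use one condition on the age factors and one on the time factors.

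**(A)** If $w\in L^2([0,T];\mathbb R^R)$ and $\alpha^\top*w=0$ on $[0,A]$, then $w=0$.

**(B)** For every $v\in\mathbb R^R\setminus\{0\}$, the set $\{u\in[0,T]:v^\top b(u)=0\}$ has measure zero.

Condition (B) holds if $R=1$ and $b>0$, and also if the $b_r$ are analytic and linearly independent. Condition (A) implies that the $\alpha_r$ are linearly independent.

**Lemma 1.** *Condition (A) holds:*

1. *if $R=1$ and $0\in\operatorname{supp}\alpha$;*
2. *if the $\alpha_r$ are the indicators of consecutive age classes that partition $[0,A]$, each of length at least $T$;*
3. *for all $\alpha$ in a dense $G_\delta$ subset of $C([0,A];\mathbb R^R)$, provided $A>T$.*

*Proof.* The first case is (F2). In the second, the equation on the first class reads $\int_0^aw_1=0$, so $w_1=0$, and we continue class by class.

For the third, let $(\phi_l)$ be an orthonormal basis of $L^2([0,T];\mathbb R^R)$. Consider the set of $\alpha$ admitting a solution $w$ with $\|w\|_2\le n$ and $\langle w,\phi_l\rangle=1$. It is closed, by weak compactness. The union of these sets over $n,l$ is the set where (A) fails, so (A) defines a $G_\delta$.

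For density take $\alpha_r(a)=P_r(a)+\varepsilon/(a+c_r)$, with polynomials $P_r$, $\varepsilon\ne0$ and $c_r=r(T+1)$. On $(T,A)$ the equation $\alpha^\top*w=0$ says that

$$\sum_r\int_0^T\frac{w_r(u)}{a+c_r-u}\,du$$

is a polynomial in $a$. This function is analytic on $(T,\infty)$ and tends to zero, so it vanishes. Expanding at infinity, we find that all moments of the compactly supported function $\sum_rw_r(\cdot+c_r)$ vanish. Its summands have disjoint supports, so $w=0$. ∎

*Remark:* For $R\ge2$ some condition of this kind is needed. If $\alpha(a)=(1,a)^\top$ and $\psi$ is a smooth bump between two consecutive dates, then adding $(\psi,-\psi')^\top$ to $b$ changes $\lambda$ and leaves every $q_j$ unchanged.

### 3.2. The number of surveys

A schedule with $k\ge R+1$ is called *regular* if the matrices $(b(\tau_1),\dots,b(\tau_R))$ and $(b(\tau_2),\dots,b(\tau_{R+1}))$ are invertible.

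**Theorem 1.** *In the model (1)–(2), let $\alpha$ satisfy (A) and let $b$ be Lipschitz.*

*(a) A regular schedule determines $\lambda$ if and only if*

$$\operatorname{rank}\hat h(z)=R\quad\text{for every }z\in\mathbb C. \tag{5}$$

*If (5) fails, there are competitors different from $\lambda$, with the same curves $q_j$, arbitrarily close to $\lambda$ in the uniform norm.*

*(b) No regular schedule of $R+1$ surveys satisfies (5).*

*(c) If (B) holds and $k\ge R+2$, then almost every schedule is regular and satisfies (5).*

*Remark:* For $R=1$ and positive factors, (A), (B) and regularity are automatic. Hence, for every such force of infection, no two surveys determine it and almost any three do. Once $\alpha$ is known up to scale, (F2) applied to $\Lambda_k$ also recovers $\lambda$ during the $A$ years before the earliest survey.

*Remark:* No finite schedule works for all smooth positive $b$. Choose $\omega$ with $\omega\Delta_j>2\pi$ for all $j$, and add to $b\equiv1$ a narrow symmetric nonnegative bump in each gap. Its centre and mass can be chosen to make $\hat h_j(i\omega)=0$.

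*Proof.* Let $h_\circ$ be the square matrix $(h_1,\dots,h_R)$. Integration by parts gives

$$z\hat h_j(z)=b(\tau_j)-b(\tau_{j+1})e^{-z\Delta_j}+\int_0^{\Delta_j}e^{-zu}b_j'(u)\,du. \tag{6}$$

Consequently, uniformly in $\operatorname{Im}z$,

$$\begin{aligned}z\hat h_\circ(z)&\to(b(\tau_1),\dots,b(\tau_R))&&\text{as }\operatorname{Re}z\to+\infty,\\ z\hat h_\circ(z)\operatorname{diag}(e^{z\Delta_j})&\to-(b(\tau_2),\dots,b(\tau_{R+1}))&&\text{as }\operatorname{Re}z\to-\infty.\end{aligned} \tag{7}$$

For a regular schedule both limits are invertible. The measure $\partial h_\circ$ then has an invertible atom at $0$. By (F1), a right convolution factor $h_\circ$ can be cancelled on $[0,A]$.

*Sufficiency in (a).* Let $(\tilde\alpha,\tilde b)$ give the same curves. We regard $\hat h$ and $\hat{\tilde h}$ as matrices over the field of meromorphic functions.

Let $J$ be a minimal dependent set of columns of $\hat{\tilde h}$. By Cramer's rule, the relation between them can be written as $\sum_{j\in J}\hat\mu_j\hat{\tilde h}_j=0$, where $\hat\mu_j$ is a signed minor formed from the columns in $J\setminus\{j\}$. Thus $\mu_j$ is a finite real measure supported in $[0,\sum_{i\in J\setminus\{j\}}\Delta_i]$, with $\mu_j=\delta$ if $|J|=1$. The function $w=\sum_{j\in J}\mu_j*h_j$ is bounded and supported in $[0,T]$. By (3), on $[0,A]$,

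$$\alpha^\top*w=\sum_{j\in J}\mu_j*y_j=\tilde\alpha^\top*\sum_{j\in J}\mu_j*\tilde h_j=0 .$$

Condition (A) gives $w=0$.

Minimal relations span all relations, so $\ker\hat{\tilde h}\subset\ker\hat h$. By (7), $\hat h$ has rank $R$, while $\hat{\tilde h}$ has rank at most $R$. The kernels are therefore equal, and

$$\hat{\tilde h}=G\hat h$$

for a meromorphic $R\times R$ matrix $G$. By (5), near each point some $R\times R$ submatrix of $\hat h$ is invertible, so $G$ is entire. Since $G=\hat{\tilde h}_\circ\hat h_\circ^{-1}$, it has exponential type by (F3).

We have $|\hat{\tilde h}_j(z)|\le C/|\operatorname{Re}z|$ in the right half-plane, and the same bound holds for $e^{z\Delta_j}\hat{\tilde h}_j(z)$ in the left one. With (7), this gives $|G(z)|\le C|z|/|\operatorname{Re}z|$ outside a vertical strip. By the Phragmén–Lindelöf principle, $|G(z)|\le C(1+|z|)$ everywhere. So $G$ is affine. It is bounded on the real axis, hence constant.

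It follows that $\tilde b=Gb$ on $[\tau_1,\tau_k]$ and $(\tilde\alpha^\top G-\alpha^\top)*h_\circ=0$ on $[0,A]$. Cancelling $h_\circ$ gives $\tilde\alpha^\top G=\alpha^\top$, and so $\tilde\lambda=\lambda$.

*Necessity in (a).* Suppose $v^\top\hat h(z_0)=0$ with $v\in\mathbb C^R\setminus\{0\}$. Put

$$\gamma(u)=\operatorname{Re}\big(e^{z_0u}\bar vv^\top\big),\qquad\Gamma=\delta\,\mathrm{Id}+\varepsilon\gamma,\qquad\varepsilon>0.$$

Then $\gamma\ne0$, and for $u\ge\Delta_j$ we have $(\gamma*h_j)(u)=\operatorname{Re}(e^{z_0u}\bar vv^\top\hat h_j(z_0))=0$. So $\Gamma*h_j$ is again supported in $[0,\Delta_j]$, and we may define a competitor by

$$\tilde h_j=\Gamma*h_j\quad(j<k),\qquad\tilde b_k=\Gamma*b_k,\qquad\tilde\alpha^\top=\alpha^\top*\Gamma^{-1},$$

with $\tilde b=b$ outside $[\tau_1,\tau_k+A]$. It has the same $y_j$ and $\Lambda_k$, and it tends uniformly to $(\alpha,b)$ as $\varepsilon\to0$.

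Suppose that $\tilde\lambda=\lambda$ on $[t_k,t_1]\times[0,A]$. The components of $\alpha$ are linearly independent, and so are those of $b$ on $[\tau_1,\tau_k]$. Hence $\tilde b=Gb$ there for a constant matrix $G$. Cancelling $h_\circ$ gives $\Gamma=G\delta$, a contradiction.

*Part (b).* Here $\hat h=\hat h_\circ$. Its determinant has exponential type and, by (7), is asymptotic to a nonzero multiple of $z^{-R}$ as $z\to+\infty$. It is not of the form $ce^{pz}$, so it has a zero by (F3).

*Part (c).* By (B), $b(u)$ lies outside any given proper subspace for almost every $u$. This gives regularity for almost every schedule.

For (5), draw independent uniform dates $u_0,u_1,\dots$ and set

$$V_j(z)=\operatorname{span}\Big\{\int_{u_0}^{u_i}e^{-zu}b(u)\,du:\ 1\le i\le j\Big\}\subset\mathbb C^R .$$

Then $V_{k-1}(z)$ is the column space of $\hat h(z)$ for the ordered schedule.

Fix $z$ and $u_0,\dots,u_j$ with $V_j(z)\ne\mathbb C^R$. We claim that almost every $u_{j+1}$ raises the dimension. Let $v\neq0$ annihilate $V_j(z)$. The $C^1$ function $x\mapsto\int_{u_0}^xe^{-zu}v^\top b(u)\,du$ has countably many isolated zeros, and at each of its other zeros $v^\top b(x)=0$. By (B) its zero set is null, which proves the claim.

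We now show by induction on $j\le R+1$ that almost surely

$$\dim V_j(0)=\min(j,R),\qquad\dim V_j(z)\ge j-1\quad\text{for all }z\in\mathbb C.$$

The exceptional sets are $\sigma$-compact, so Fubini's theorem applies. The case $j=0$ is trivial. Suppose the statement holds for some $j\le R$. The points with $\dim V_j(z)<j$ are zeros of an entire minor that does not vanish at $0$, so there are only countably many. At each of them the dimension is $j-1<R$. By the claim, almost every $u_{j+1}$ raises it at all these points, and also at $z=0$ if $j<R$. This completes the induction. The case $j=R+1$ is (5). ∎

### 3.3. Recovery of the contact kernel

Suppose now that the force of infection is generated by transmission:

$$\lambda(t,a)=\int_0^A\kappa(a,a')I(t,a')\,da',\qquad\kappa(a,a')=\alpha(a)^\top K\alpha(a'), \tag{8}$$

where $K$ is symmetric and invertible. We assume that the density of infectives $I(t,\cdot)$ is bounded and is a known function of the restriction of $q$ to $[t-\ell,t]\times[0,A]$. This covers lifelong infectiousness, where $I$ is $1-q$ times a known population density and $\ell=0$. It also covers a known infectivity profile of duration at most $\ell$.

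**Corollary 1.** *Let the observed solution of (1), (8) satisfy (A) and (B), with $b$ Lipschitz. For almost every schedule of $R+2$ surveys with $t_1-t_k>\ell$, the curves $q_j$ determine $\kappa$ among all bounded symmetric kernels of rank at most $R$.*

*Proof.* Let a solution with kernel $\tilde\kappa$ have the same curves. By Theorem 1, $\tilde\lambda=\lambda$ between the first and last surveys. Hence $\tilde q=q$ there, and $\tilde I=I$ for $t\in[t_k+\ell,t_1]$.

The range of $\tilde\kappa$ contains $\lambda(t,\cdot)$ for almost every such $t$, so by (B) it contains every $\alpha_r$. By symmetry and the bound on the rank, $\tilde\kappa(a,a')=\alpha(a)^\top\tilde K\alpha(a')$. With $x(t)=\int_0^A\alpha(a)I(t,a)\,da$, we have $\tilde Kx(t)=b(-t)=Kx(t)$ almost everywhere on $[t_k+\ell,t_1]$. By (B) these vectors $x(t)$ span $\mathbb R^R$, so $\tilde K=K$. ∎

*Remark:* Neither $K$ nor the age profiles $\alpha_r$ are assumed known. For $R\ge2$, condition (B) is a hypothesis on the observed epidemic, which must not be confined to fewer than $R$ modes. It fails at an endemic equilibrium, in agreement with [3, 4].

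## 4. Stability and rates for a separable force of infection

When $b$ is constant, the $h_j$ are boxcar kernels. For periodic deconvolution with one known boxcar, Johnstone and Raimondo [16] showed that small divisors slow the rate over a Sobolev ball from $N^{-s/(2s+3)}$ to $N^{-s/(2s+4)}$. De Canditiis and Pensky [17] and Pensky and Sapatinas [18] reduced the loss by using several known boxcars with badly approximable widths.

The same mechanism appears here, and our lower bound for three surveys follows the resonant-frequency idea of [16]. The new difficulty is that the kernels are unknown, and so are the frequencies at which information is lost. We handle it by combining random dates with a global nonlinear stability estimate.

### 4.1. A confidence set and its diameter

Let $R=1$. Fix an integer $s\ge2$ and $M>1+\sqrt{A+T}$, and put

$$\Theta=\{\theta=(\alpha,b):\ \|\alpha\|_{H^s[0,A]}\le M,\ \|b\|_{H^s[0,A+T]}\le M,\ \alpha\ge1/M,\ b\ge1/M\}.$$

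Distances and diameters refer to

$$\operatorname{dist}(\theta,\tilde\theta)=\|\lambda-\tilde\lambda\|_{L^2([t_k-A,\,t_1]\times[0,A])}.$$

This region covers the whole life of every sampled cohort.

Let $\mathcal C_N$ be the set of $\tilde\theta\in\Theta$ such that

$$\Big|\frac AN\sum_{l=1}^NY_{lj}\,e^{-i\omega X_{lj}}\mathbf 1_{\{X_{lj}\le x\}}-\int_0^xe^{-i\omega a}\tilde q_j(a)\,da\Big|\le6A\sqrt{\frac{\log N}N} \tag{9}$$

for all $j\le k$ and all $(\omega,x)\in[-N,N]\times[0,A]$ with coordinates in $N^{-1}\mathbb Z$. Define

$$r_N=\begin{cases}(N^{-1}\log N)^{s/(2s+4)},&k=3,\\ (N^{-1}\log^2N)^{s/(2s+3)},&k=4,\\ (N^{-1}\log N)^{s/(2s+3)},&k\ge5.\end{cases}$$

**Theorem 2.** *(a) For $N\ge N_0(k,A)$, every schedule and every $\theta\in\Theta$,*
$$\mathbb P_\theta(\theta\in\mathcal C_N\mid\tau)\ge1-N^{-2}.$$

*(b) Let the schedule be random and $k\ge3$. For every $\eta>0$ there is $C$ such that, for all large $N$,*
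$$\sup_{\theta\in\Theta}\mathbb P_\theta(\operatorname{diam}\mathcal C_N>Cr_N)\le\eta .$$

*(c) Fix $\theta\in\Theta$ and three dates satisfying (5), such that the points $(\tau_j,\log b(\tau_j))$ are not collinear. Then, on the event in (a),*
$$\operatorname{diam}\mathcal C_N\le C_{\theta,\tau}(N^{-1}\log N)^{s/(2s+3)}.$$

In particular, any element of $\mathcal C_N$ estimates $\lambda$ at these rates. We prove the theorem in Section 4.3.

### 4.2. Stability with respect to the prevalence curves

For a function $e$ on $[0,A]$ put

$$\|e\|_*=\sup_{\omega\in\mathbb R,\ 0\le x\le A}\Big|\int_0^xe^{-i\omega a}e(a)\,da\Big| .$$

Fubini's theorem and integration by parts give, for a measure $\mu$ and a $C^1$ function $g$,

$$\|\mu*e\|_*\le\|\mu\|_{TV}\|e\|_*,\qquad\|ge\|_*\le(\|g\|_\infty+\|g'\|_1)\|e\|_* . \tag{10}$$

Let $\theta\in\Theta$ and suppose $\Delta:=\Delta_1\ge\Delta_*>0$. Constants may depend on $s,M,A,T,k,\Delta_*$, but not otherwise on $\theta$ or $\tau$.

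We first locate the zeros of $D(z)=z\hat h_1(z)$. Put

$$D_0(z)=b(\tau_1)-b(\tau_2)e^{-z\Delta},\qquad p(z)=1+e^{-\Delta\operatorname{Re}z}.$$

By (6) and one more integration by parts, $|D|\le Cp$ and $|D-D_0|\le Cp/|z|$. Let

$$\Omega=\{|\operatorname{Re}z|\ge\sigma\}\cup\bigcup_{n\ge n_0}\{|\operatorname{Im}z|=(2n+1)\pi/\Delta\}.$$

On the horizontal lines $e^{-z\Delta}$ is negative, so $|D_0|\ge p/M$ there. If $\sigma$ is large, then $|D_0|\ge p/(2M)$ on all of $\Omega$. We fix the constants $\sigma$ and $n_0$ so large that also

$$|D-D_0|\le\frac p{4M},\qquad\text{and hence}\qquad|D|\ge\frac p{4M},\qquad\text{on }\Omega. \tag{11}$$

The complement of $\Omega$ consists of a central rectangle $Q$ and the cells

$$Q_n=\{|\operatorname{Re}z|<\sigma,\ |\Delta\operatorname{Im}z-2\pi n|<\pi\},\qquad|n|>n_0.$$

By Rouché's theorem, $D$ has exactly one zero $z_n$ in each $Q_n$. It is simple, $|z_n|\asymp|n|$, and

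$$\frac1{|D'(z_n)|}=\Big|\frac1{2\pi i}\oint_{\partial Q_n}\frac{d\zeta}{D(\zeta)}\Big|\le C. \tag{12}$$

Fix a constant $Z$ with $\bar Q\subset\{|z|<Z\}$. The quantitative form of (5) involves the numbers

$$m(b,\tau)=\min_{|z|\le Z}\max_j|\hat h_j(z)|,\qquad d_n=\max_j|z_n\hat h_j(z_n)|,\qquad S_L=\sum_{n_0<|n|\le L}d_n^{-2}.$$

**Proposition 1.** *Suppose that $\Delta_1\ge\Delta_*$ and $m(b,\tau)\ge m_0>0$. Let $\tilde\theta\in\Theta$ and $\epsilon=\max_j\|\tilde q_j-q_j\|_*$. Then, for every integer $L\ge1$ with $S_L<\infty$,*

$$\operatorname{dist}(\theta,\tilde\theta)\le C\big(\epsilon L\sqrt{L+S_L}+L^{-s}\big), \tag{13}$$

*where $C$ depends also on $m_0$.*

*Proof.* Multiplying $\tilde b$ and dividing $\tilde\alpha$ by a number in $[1/C,C]$, we may assume that $f=\tilde h_1-h_1$ satisfies $\hat f(0)=0$. The main task is to bound $f$, whose norms are taken on $(0,\Delta)$.

*Step 1: the errors in the cumulative hazards.* Put $E_j=\tilde\Lambda_j-\Lambda_j$ and $e_j=\tilde y_j-y_j$. The formula

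$$\Lambda_j^{(s)}=\sum_{i<s}\alpha^{(i)}(0)\,b_j^{(s-1-i)}+\alpha^{(s)}*b_j$$

shows that $\Lambda_j$ is bounded in $H^{s+1}$, and so is $\tilde\Lambda_j$. Moreover,

$$E_j=(q_j-\tilde q_j)\int_0^1\frac{dx}{q_j+x(\tilde q_j-q_j)},$$

where the integral is bounded in $C^1$. By (10), $\|E_j\|_*\le C\epsilon$ and $\|e_j\|_*\le C\epsilon$.

Expand $E_j$ in a Fourier series on $[0,A]$. Bound the coefficients with $|n|\le L$ by $C\epsilon$, and integrate by parts in the others. This gives

$$\|E_j\|_2^2\le CL\epsilon^2+C\big(L^{-1}\|E_j\|_\infty^2+L^{-2}\|E_j'\|_2^2\big).$$

By (F5) with $r=s+1$, and since $E_j(0)=0$,

$$\|E_j'\|_2,\ \|e_j'\|_2\le C(\epsilon L^{3/2}+L^{-s}). \tag{14}$$

*Step 2: the cross-relation.* Put $w_j=\tilde h_j*h_1-\tilde h_1*h_j$. By (3), $\tilde\alpha*w_j=e_j*h_1-e_1*h_j$ on $[0,A]$. Differentiating, we get

$$\partial\tilde\alpha*w_j=e_j*\partial h_1-e_1*\partial h_j .$$

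By (F1) and (10), $\|w_j\|_*\le C\epsilon$. Now $w_1=0$, and for $j\ge2$ the whole support of $w_j$ lies in $[0,\Delta_1+\Delta_j]\subset[0,A]$. Using (10) again,

$$|\hat w_j(z)|\le C\epsilon\qquad\text{for }|\operatorname{Re}z|\le Z. \tag{15}$$

Since $\hat h_1(z_n)=0$, we have $\hat w_j(z_n)=-\hat f(z_n)\hat h_j(z_n)$. Hence

$$d_n|\hat f(z_n)|\le C\epsilon|n|. \tag{16}$$

*Step 3: interpolation at the zeros.* We use Lagrange interpolation, as for functions of sine type [19]. Let $F=\hat f/D$. Since $|\hat f(\zeta)|\le Cp(\zeta)/|\zeta|$, (11) gives $F(\zeta)=O(1/|\zeta|)$ on the boundaries of the large centred squares of half-side $(2n+1)\pi/\Delta$. Cauchy's formula on these squares yields, on the line $\mathcal L=\{\operatorname{Re}z=\sigma+1\}$,

$$F(z)=F_0(z)+\sum_{|n|>n_0}\frac{\hat f(z_n)}{D'(z_n)(z-z_n)},\qquad F_0(z)=\frac1{2\pi i}\oint_{\partial Q}\frac{F(\zeta)}{z-\zeta}\,d\zeta. \tag{17}$$

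To bound $F_0$, apply (F4) on the disc $|z|<Z$. It gives analytic functions $u_j$ with $|u_j|\le C$ and $\sum_ju_j\hat h_j=1$. Multiplying this identity by $\hat{\tilde h}_1$, we find

$$\hat f=g\hat h_1-W,\qquad\text{where}\quad g=\sum_ju_j\hat{\tilde h}_j-1,\quad W=\sum_ju_j\hat w_j .$$

By (15), $|W|\le C\epsilon$. Since $\hat f(0)=0$ and $\hat h_1(0)\ge\Delta_*/M$, also $|g(0)|\le C\epsilon$. Now write

$$F(\zeta)=\frac{g(\zeta)-g(0)}\zeta+\frac{g(0)}\zeta-\frac{W(\zeta)}{D(\zeta)}.$$

The first term is analytic on $\bar Q$ and does not contribute to $F_0$. By (11) the other two are $O(\epsilon)$ on $\partial Q$. Thus $|F_0(z)|\le C\epsilon/|z|$ on $\mathcal L$.

For the series, note that the unit discs centred at the $z_n$ have bounded overlap. The mean value inequality and Plancherel's theorem therefore give

$$\sum_n|\hat\phi(z_n)|^2\le C\|\phi\|_2^2,\qquad\sum_n|\hat\psi(\sigma+1-z_n)|^2\le C\|\psi\|_2^2 \tag{18}$$

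for $\phi\in L^2(0,\Delta)$ and $\psi\in L^2(0,\infty)$. By duality, the second inequality bounds the $L^2(0,\infty)$ norm of $\sum c_ne^{(z_n-\sigma-1)u}$ by $C(\sum|c_n|^2)^{1/2}$. Taking Fourier transforms,

$$\Big\|\sum_n\frac{c_n}{z-z_n}\Big\|_{L^2(\mathcal L)}^2\le C\sum_n|c_n|^2 .$$

On $\mathcal L$ we have $|D|\le C$, so $\|f\|_2\le C\|F\|_{L^2(\mathcal L)}$. Together with (12) and (17), this proves

$$\|f\|_2^2\le C\epsilon^2+C\sum_{|n|>n_0}|\hat f(z_n)|^2 .$$

For $|n|\le L$ we use (16). For $|n|>L$, integration by parts gives

$$|\hat f(z_n)|\le C\,\frac{\|f\|_\infty+|\widehat{f'}(z_n)|}{|n|},$$

where $f'$ is the derivative on $(0,\Delta)$. By (18),

$$\|f\|_2^2\le C\epsilon^2(1+L^2S_L)+C\big(L^{-1}\|f\|_\infty^2+L^{-2}\|f'\|_2^2\big).$$

By (F5) with $r=s$, $\|f\|_2$ is bounded by the right-hand side of (13).

*Step 4: recovery of both factors.* Differentiating the equations for $y_1$ and $\Lambda_j$ gives, on $[0,A]$,

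$$\partial\tilde h_1*(\tilde\alpha-\alpha)=e_1'-\partial\alpha*f,\qquad\partial\tilde\alpha*(\tilde b_j-b_j)=E_j'-\partial b_j*(\tilde\alpha-\alpha).$$

By (F1), (14) and Step 3, the right-hand side of (13) bounds first $\|\tilde\alpha-\alpha\|_2$ and then each $\|\tilde b_j-b_j\|_{L^2[0,A]}$. The intervals $[\tau_j,\tau_j+A]$ cover $[\tau_1,\tau_k+A]$, so (13) follows. ∎

### 4.3. Random dates and the proof of Theorem 2

*Part (a).* At $\tilde\theta=\theta$, the expression inside the modulus in (9) has mean zero. By Hoeffding's inequality, its real or imaginary part exceeds $4A\sqrt{N^{-1}\log N}$ in absolute value with probability at most $4N^{-8}$. There are $O(N^3)$ constraints, which proves (a).

On this event, every $\tilde\theta\in\mathcal C_N$ satisfies

$$\max_j\|\tilde q_j-q_j\|_*\le C\sqrt{N^{-1}\log N}. \tag{19}$$

Indeed, $\tilde q_j-q_j$ is bounded in $C^1$. The integral defining $\|\cdot\|_*$ is therefore Lipschitz in $(\omega,x)$, and it is $O(1/N)$ for $|\omega|\ge N$.

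*Part (b).* Choose $\Delta_*$ so that $\Delta_1\ge\Delta_*$ and $T-\tau_2\ge\Delta_*$ with probability at least $1-\eta/5$. This fixes $\sigma$, $n_0$ and $Z$.

For each $b$, Theorem 1(c) gives $m(b,\tau)>0$ almost surely. The function $m$ is Lipschitz in $b$ for the uniform norm, uniformly in $\tau$, and the admissible $b$ form a compact set in that norm. A finite covering gives $m_0>0$ with $\mathbb P(m(b,\tau)<m_0)\le\eta/5$ for all admissible $b$.

Now condition on $\tau_1,\tau_2$ satisfying the two inequalities above. This fixes the zeros $z_n$. The other $k-2$ dates, taken without order, are independent and uniform on $(\tau_2,T)$. Put

$$\Phi_n(t)=z_n\int_{\tau_2}^te^{-z_nu}b(u)\,du .$$

For $l\ge3$ we have $\Phi_n(\tau_l)=\sum_{2\le j<l}e^{-z_n\tau_j}z_n\hat h_j(z_n)$, so $|\Phi_n(\tau_l)|\le Cd_n$.

Divide $(\tau_2,T)$ into $O(|n|)$ intervals of length at most $1/|z_n|$. On each of them, $\Phi_n'(t)=z_ne^{-z_nt}b(t)$ has modulus at least $c|n|$. Because $b>0$, its argument varies by at most one radian. The projection of $\Phi_n$ on a suitable direction thus increases with speed at least $c|n|$. So $|\Phi_n|\le x$ on a subset of measure at most $Cx/|n|$ of each interval. Summing over the intervals and using independence, we get

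$$\mathbb P(d_n\le x\mid\tau_1,\tau_2)\le Cx^{k-2}\qquad(x>0), \tag{20}$$

uniformly in $n$ and $\theta$.

Let $x_0=c/L$ with $c$ small. By (20), with probability at least $1-\eta/5$ all $d_n$ with $n_0<|n|\le L$ exceed $x_0$. Also

$$\mathbb E\big[d_n^{-2}\mathbf 1_{\{d_n>x_0\}}\mid\tau_1,\tau_2\big]\le1+C\int_{x_0}^1x^{k-5}\,dx .$$

By Markov's inequality, outside a further event of probability $\eta/5$,

$$S_L\le CL^2\quad(k=3),\qquad S_L\le CL\log L\quad(k=4),\qquad S_L\le CL\quad(k\ge5).$$

Take $L=\lceil r_N^{-1/s}\rceil$ and $N$ so large that $N^{-2}\le\eta/5$. Inserting these bounds and (19) into (13) proves (b).

*Part (c).* Take $\Delta_*=\Delta_1$. By (5), $m(b,\tau)$ and all $d_n$ are positive. Since $D(z_n)=0$, we have $|e^{-z_n\Delta_1}|\to b(\tau_1)/b(\tau_2)$. Then (6) with $j=2$ gives

$$\liminf_{|n|\to\infty}d_n\ge\Big|b(\tau_2)-b(\tau_3)\big(b(\tau_1)/b(\tau_2)\big)^{\Delta_2/\Delta_1}\Big| .$$

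The right-hand side vanishes only in the collinear case. Hence $S_L\le CL$, and we conclude as for $k\ge5$. ∎

An averaging argument in the manner of Doob's consistency theorem transfers the rate to Bayesian inference.

**Corollary 2.** *Let $\Pi$ be any prior on $\Theta$, and let the schedule be random with $k\ge3$. For $\Pi$-almost every $\theta$ and every $B_N\to\infty$, the posterior mass of $\{\tilde\theta:\operatorname{dist}(\theta,\tilde\theta)>B_Nr_N\}$ tends to zero in $\mathbb P_\theta$-probability.*

*Proof.* By the definition of the posterior and Theorem 2(a),

$$\int\mathbb E_\theta\,\Pi(\Theta\setminus\mathcal C_N\mid\text{data})\,\Pi(d\theta)=\int\mathbb P_\theta(\theta\notin\mathcal C_N)\,\Pi(d\theta)\le N^{-2}.$$

This is summable, so the first integrand tends to zero for almost every $\theta$. Now apply Theorem 2(a) and (b). ∎

### 4.4. Optimality of the rates

A confidence set is called *honest* if it contains $\theta$ with probability at least $0.9$, for every $\theta\in\Theta$ and conditionally on the schedule.

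**Theorem 3.** *(a) For every $k$ there is $c>0$ such that, for all large $N$, any fixed or random schedule and any estimator of $\lambda$, the error is at least $cN^{-s/(2s+3)}$ with probability at least $3/4$ for some $\theta\in\Theta$ with $b\equiv1$. Any honest confidence set has at least this diameter with probability at least $1/2$, for some such $\theta$.*

*(b) Let $k=3$ and $\theta_0=(1,1)$. There is $c>0$ such that every honest confidence set $\mathcal C$ satisfies*

$$\mathbb P_{\theta_0}\big(\operatorname{diam}\mathcal C\ge c(N\log N)^{-s/(2s+4)}\big)\ge\tfrac12 .$$

*For a random schedule this holds for all large $N$. For any fixed schedule it holds for infinitely many $N$, with $c$ depending on the schedule.*

*Proof.* Suppose $\tilde\theta\in\Theta$ has $\tilde\Lambda_j(a)=a+E_j(a)$. The $\chi^2$ bound for Bernoulli laws gives, conditionally on the schedule,

$$\mathrm{KL}(\mathbb P_{\tilde\theta},\mathbb P_{\theta_0})\le CN\sum_j\int_0^A\frac{E_j(a)^2}a\,da. \tag{21}$$

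(a) We use the standard construction [20, Chapter 2]. Fix a nonzero $\psi\in C_c^\infty(0,1)$ and let $L=\lceil N^{1/(2s+3)}\rceil$. For $v\in\{0,1\}^L$ put

$$\alpha_v(a)=1+c_1L^{-s}\sum_{l=1}^Lv_l\,\psi'(2La/A-L-l+1).$$

For small $c_1$ the pairs $(\alpha_v,1)$ lie in $\Theta$. The functions $E_j$ are supported in $[A/2,A]$ and bounded by $Cc_1L^{-s-1}$, so (21) is at most $Cc_1^2L$. By the Varshamov–Gilbert lemma, at least $2^{L/8}$ of these pairs are at mutual distance at least $cc_1L^{-s}$. For small $c_1$, Fano's inequality gives the first claim. The second follows by using a point of the confidence set as an estimator.

(b) Put $S=\tau_3-\tau_1$, $\xi=\Delta_1/S$ and $L=\lceil(N\log N)^{1/(2s+4)}\rceil$. By Dirichlet's theorem, $n\xi$ is within $1/L$ of an integer for some $1\le n\le L$.

For a random schedule, $\xi$ is uniform on $(0,1)$, so the probability that some $n<L/20$ has this property is at most $0.1$. Also $\mathbb P(S<T/10)\le0.03$. With probability at least $0.87$ we therefore have $n\ge L/20$ and $S\ge T/10$. For a fixed schedule, infinitely many $n$ have $n\xi$ within $1/n$ of an integer, and we take those $N$ for which $L=n$.

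In both cases $\omega=2\pi n/S\asymp L$. Let $\tilde\theta$ be given by (4) with $\rho=c_1L^{-s}$. For small $c_1$ it belongs to $\Theta$. Integrating over the $n$ full periods in $[\tau_1,\tau_3]$ shows that $\operatorname{dist}(\theta_0,\tilde\theta)\ge c\rho$.

By Section 2.2, $E_1=E_3=0$. At the middle date, $E_2=\tilde\alpha*g$, where

$$g(u)=\rho\big(\sin(\omega u+\varphi)-\sin\omega u\big),\qquad|\varphi|\le2\pi/L .$$

Since $E_2=\partial\tilde\alpha*(1*g)$, we get $|E_2(a)|\le C\rho L^{-1}\min(a,L^{-1})$. Thus (21) is at most

$$Cc_1^2NL^{-2s-4}\log L\le Cc_1^2.$$

For small $c_1$, Pinsker's inequality shows that the probabilities of any event under the two laws differ by at most $0.1$. Under $\theta_0$, an honest set then contains both $\theta_0$ and $\tilde\theta$ with conditional probability at least $0.7$. Finally, $0.87\cdot0.7>1/2$. ∎

## 5. Application to the varicella model

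The model of [10] has no infection below age one, a positive step function of age from 1 to 20 years, and a sinusoidal time factor. We move the origin of age to one year and idealise the five yearly samples as instantaneous surveys. Then $A=19$, $T=4$ and all gaps equal one year.

Equally spaced schedules form a null set, so Theorem 1(c) says nothing about them. The criterion (5) can nevertheless be checked directly.

**Proposition 2.** *Let $\alpha>0$ and $b(u)=c+\sin(\gamma u+\varphi)$, with $c>1$ and $\gamma>0$. Four or more surveys with a common gap $\Delta$ determine $\lambda$ among all separable forces of infection if and only if $\gamma\Delta\notin2\pi\mathbb Z$.*

*Proof.* Let $g(z)=\int_0^\Delta e^{-zu}du$, whose zeros are $2\pi in/\Delta$ with $n\ne0$. With $\zeta=e^{i\gamma\Delta}$ and a constant $c'\ne0$,

$$\hat h_{j+1}(z)=c\,g(z)+\zeta^jc'g(z-i\gamma)+\bar\zeta^{\,j}\,\overline{c'}\,g(z+i\gamma).$$

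If $\zeta=1$, all three terms vanish at $2\pi in/\Delta$ for large $n$, so (5) fails.

If $\zeta\ne\pm1$, Vandermonde's determinant shows that a common zero of $\hat h_1,\hat h_2,\hat h_3$ is a zero of both $g(z)$ and $g(z-i\gamma)$. This forces $\zeta=1$, a contradiction.

If $\zeta=-1$, a common zero satisfies $g(z)=0$ and $|g(z-i\gamma)|=|g(z+i\gamma)|$. Then $z=i\omega$ with $\omega\ne0$, and $g(z\mp i\gamma)=2/(z\mp i\gamma)$. Hence $|\omega-\gamma|=|\omega+\gamma|$, which is impossible. ∎

The posterior modes reported in [10] correspond to periods of 1.9 and 5.9 years, and both satisfy the condition. If either is the truth, exact prevalence curves at the five dates determine it without the sinusoidal or step-function assumptions.

The situation changes if the time factor is constant or purely seasonal. Yearly surveys then give $h_1=h_2=\cdots$, and $\hat h_1$ has a zero by Theorem 1(b). No number of surveys taken at the same point of each year determines $\lambda$, whereas almost any three dates do.

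## 6. Concluding remarks

Age and time effects can be separated by serology alone, but the dates of the surveys matter as well as their number. For a separable force of infection, three surveys suffice in principle. Four, at random dates, give the optimal rate up to a logarithm, uniformly over the smoothness class. Each further mode of transmission requires one more survey.

We treated surveys as instantaneous and the marker as permanent. Sampling spread over a fixed period, as modelled in [10], leads to a different inverse problem. The set $\mathcal C_N$ uses known values of $s$ and $M$, and we have not addressed its efficient computation. For $R\ge2$ we proved identifiability only. The rates in that case, and the exact logarithmic factors for $R=1$, remain open.

## Appendix A. Definitions and quoted results

Functions entering a convolution are extended by zero to the negative half-line. We write

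$$(f*g)(a)=\int_0^af(a-u)g(u)\,du,\qquad\hat f(z)=\int_0^\infty e^{-zu}f(u)\,du,$$

and $\delta$ for the unit mass at $0$. The restriction of $f*g$ to $[0,A]$ depends only on the restrictions of $f$ and $g$. For $f$ of bounded variation, $\partial f$ is its distributional derivative, including the atom $f(0)\delta$ and any other jumps. Thus $(f*g)'=\partial f*g$.

**(F1) Volterra inversion.** Let $\mu=\mu_0\delta+\mu_1$ be a finite matrix measure on $[0,A]$, with $\mu_0$ invertible and $\mu_1(\{0\})=0$. Choose $x\ge0$ with $|\mu_0^{-1}|\int e^{-xu}|\mu_1|(du)\le\frac12$. The Neumann series gives a convolution inverse of $\mu$ on $[0,A]$, of total variation at most $2|\mu_0^{-1}|e^{xA}$. In Section 4.2, one value of $x$ serves for all the measures $\partial\tilde\alpha$ and $\partial\tilde h_1$.

**(F2) Titchmarsh's theorem** [19]. If $f,g\in L^1[0,A]$, $0\in\operatorname{supp}f$ and $f*g=0$ on $[0,A]$, then $g=0$ almost everywhere on $[0,A]$.

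**(F3) Entire functions** [19]. An entire quotient of two entire functions of exponential type has exponential type. An entire function of exponential type without zeros has the form $ce^{pz}$. An entire function of exponential type that is $O(1+|z|)$ on the boundary of a strip is $O(1+|z|)$ inside it (Phragmén–Lindelöf).

**(F4) The corona theorem** [21]. Let $f_1,\dots,f_n$ be analytic in a disc, with $0<m_0\le\max_j|f_j|\le B$. Then there are analytic $u_j$ with $\sum_ju_jf_j=1$, bounded by a constant depending only on $n$, $m_0$ and $B$.

**(F5) Absorption of high frequencies.** Consider an interval whose length is bounded above and below. Let $r\ge2$, $L\ge1$, $x\ge0$ and $\|f\|_{H^r}\le C$, and suppose that

$$\|f\|_2^2\le x^2+C\big(L^{-1}\|f\|_\infty^2+L^{-2}\|f'\|_2^2\big).$$

Then $\|f\|_2+L^{-1}\|f'\|_2\le C'(x+L^{-r})$.

To see this, note that $\|f\|_\infty^2\le C\|f\|_2\|f\|_{H^1}$ turns the hypothesis into $\|f\|_2\le C(x+L^{-1}\|f\|_{H^1})$. The interpolation inequality $\|f\|_{H^1}\le C\|f\|_2^{1-1/r}\|f\|_{H^r}^{1/r}$ and Young's inequality give

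$$L^{-1}\|f\|_{H^1}\le\varepsilon\|f\|_2+C_\varepsilon L^{-r}$$

for every $\varepsilon>0$. Taking $\varepsilon$ small proves the claim.
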